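# The limits of velocity control in nonconvex minimization: continuous- and discrete-time lower bounds in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damping, momentum restarts and the velocity control of Ushiyama and Sato all act by scaling the velocity down. We determine what this operation can achieve on lower-bounded functions with Lipschitz gradient and Hessian, when the method starts at rest and may return any average of its iterates. For each small $\varepsilon$ we construct a smooth function of two variables on which the heavy-ball equation needs time $\Omega(\varepsilon^{-7/4})$ to find an $\varepsilon$-stationary point. This holds for every nonnegative scalar damping and every rule for resetting the velocity, even one chosen with full knowledge of the function. The same bound holds for Nesterov's method with a fixed step and arbitrary momenta in $[0,1]$, and for the scheme of Ushiyama and Sato with bounded nondecreasing effective steps. The exponent is optimal. It cannot be obtained from oracle complexity, which is $O(\varepsilon^{-1})$ in the plane. In continuous time we also settle the case of one fixed objective: a nonincreasing $\varepsilon(T)$ is a lower bound on some planar function, at all times and for all controls, if and only if $\int^\infty\varepsilon(T)^{7/4}dT<\infty$. The proofs use invariant tori to force a loss of energy at every turn of a staircase-shaped valley.

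## 1 Introduction

This paper concerns the search for a point with $\|\nabla f(x)\|\le\varepsilon$, where $f:\mathbb R^d\to\mathbb R$ is bounded below and has Lipschitz gradient and Hessian. Momentum methods for this problem are modeled by
$$\ddot x+\beta(t)\dot x+\nabla f(x)=0,\qquad x(0)=0,\quad \dot x(0)=0. \tag{1}$$

Ushiyama and Sato [1] showed that with $\beta(t)\propto t^{-1/7}$, the best of certain averages of the trajectory up to time $T$ has gradient norm $O(T^{-4/7})$. They also obtained two algorithms of complexity $O(\varepsilon^{-7/4})$. Where earlier methods restart [3, 4], these algorithms use *velocity control*, which shrinks the velocity when it becomes large. The aim is to discard less momentum.

We ask whether a better rule could improve the rate, or keep the rate while discarding much less momentum. In high dimension, oracle lower bounds limit the rate [6, 7]. In low dimension they do not: in the plane, $O(\varepsilon^{-1})$ evaluations suffice [9]. Nor does any oracle bound constrain a rule that has been tuned to the objective.

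We show that the exponent $4/7$ is nevertheless optimal in dimension two, even for a controller that knows $f$. The obstruction is mechanical. Our function has a valley that descends through many right-angle turns. If the particle reaches a certain speed, it cannot pass a turn without giving up more energy than the descent supplies.

### 1.1 Main contributions

All results concern trajectories that start at rest, with output anywhere in their convex hull.

- **A planar lower bound for all controls (Theorem 7).** For each small $\varepsilon$, one function on $\mathbb R^2$ requires time $\Omega(\varepsilon^{-7/4})$ and total braking $\Omega(\varepsilon^{-3/2})$, under every nonnegative scalar damping and every sequence of velocity reductions. In dimension one the time is $O(\varepsilon^{-1})$.
- **An exact test for a fixed function (Theorem 8).** In continuous time, a nonincreasing $\varepsilon(T)$ is a lower bound for all controls and all $T\ge1$ on some planar function exactly when $\varepsilon^{7/4}$ is integrable. The feedback $\beta=\|\dot x\|^{1/3}$ attains this limit, whereas the schedule $t^{-1/7}$ does not.
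- **The exact rate of power damping (Corollary 9).** For $\beta\propto t^{-q}$ with $0\le q<1$ and $d\ge2$, the worst-case exponent is $\min\{(1+q)/2,\,2(1-q)/3\}$. Thus $q=1/7$ is the unique best choice in this range.
- **Discrete time (Theorem 11).** The planar bound $\Omega(\varepsilon^{-7/4})$ holds for the scheme of [1] with arbitrary velocity control and bounded nondecreasing effective steps. It also holds for fixed-step Nesterov iterations with arbitrary momenta in $[0,1]$. This covers both algorithms of [1] and the restarted accelerated method of [3].

### 1.2 Related work

**Oracle complexity.** Carmon et al. [5] proved an $\Omega(\varepsilon^{-12/7})$ bound for deterministic first-order methods. Zhou [6] raised it to $\Omega(\varepsilon^{-7/4})$, and Zhang et al. [7] obtained a matching bound for randomized methods. These are the closest earlier results. They cover more algorithms than ours, but they rely on hiding information in a space whose dimension grows with $1/\varepsilon$. That growth is necessary, since the complexity is $O(d^{1/4}\varepsilon^{-13/8})$ in dimension $d$ [8] and $O(\varepsilon^{-1})$ for $d=2$ [9]. Our bounds therefore separate velocity control from unrestricted first-order methods in the plane.

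**Lower bounds for momentum.** Goujaud et al. [10] constructed planar cycles for the heavy-ball method with fixed parameters. Ma and Zhang [11] treated predetermined schedules on convex functions. In those works the objective is chosen after the parameters. Here the order is reversed.

**Hessian-free inequalities.** The continuous-time rate $T^{-4/7}$ was first proved by Okamura et al. [2], with a damping that depends on the horizon. Our upper bounds adapt their averaging argument and use a weak form of their inequality.

**Proposition 1** ([2, proof of Lemma 1]; see also [4]). *Let $\nabla^2f$ be $M$-Lipschitz, let $x$ be a continuous curve on a compact interval $I$, and let $\phi$ be a probability density on $I$. Then*
$$\Big\|\nabla f\Big(\int_I\phi x\Big)-\int_I\phi\nabla f(x)\Big\|\le\frac M2\big(\operatorname{diam}x(I)\big)^2.$$

**Invariant tori.** With two degrees of freedom, invariant tori separate an energy level and so confine orbits. This idea is due to Arnold [12]. Our geometry was also suggested by the Penroses' room that cannot be illuminated [13]. We need a quantitative barrier that withstands arbitrary braking, and we build it from the following form of the KAM theorem.

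**Proposition 2** (Pöschel [14]; see also [15, Part II]). *Let $(\varphi,I)\in\mathbb T^2\times\mathbb R^2$ be action–angle variables. Let $K^0(I)$ be real analytic near a closed rectangle, which $\nabla K^0$ maps diffeomorphically onto the closure of an open rectangle $\Omega'$. Use $\omega=\nabla K^0(I)$ as a coordinate, and let $\Omega$ be an open rectangle with closure in $\Omega'$.*

*For all $\gamma_1,\eta_1>0$ there are $\ell\ge7$ and $\epsilon_1\in(0,1)$ with the following property. Every smooth $H$ with $\|H-K^0\|_{C^\ell}\le\epsilon_1$ admits a map $\Theta:\mathbb T^2\times\Omega\to\mathbb T^2\times\Omega'$ with $\|\Theta-\mathrm{id}\|_{C^7}\le\eta_1$, such that $t\mapsto\Theta(\varphi+t\omega,\omega)$ is an orbit of $H$ whenever*
$$|k\cdot\omega|\ge\gamma_1|k|^{-2}\quad\text{for all }k\in\mathbb Z^2\setminus\{0\}.$$

**Modified energies.** Backward error analysis was applied to momentum methods by Muehlebach and Jordan [16] and by Orvieto [17], who writes the heavy-ball method as a damped Verlet scheme. We use it in the following standard form.

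**Proposition 3** ([18, Sections III.4–III.5 and Chapter IX]). *Let $F$ have bounded derivatives of every positive order, and put $H=\frac12\|p\|^2+F(x)$. Consider the Verlet step*
$$p^+=p-k\nabla F(x+\tfrac k2p),\qquad x^+=x+\tfrac k2(p+p^+). \tag{2}$$
*Uniformly for $\|p\|\le4$, it differs by $O(k^9)$ from the time-$k$ flow of $H_k=H+k^2H^{(2)}+k^4H^{(4)}+k^6H^{(6)}$. Each $H^{(i)}$ is a fixed combination of $i$-fold Poisson brackets of $\frac12\|p\|^2$ and $F$, and is even in $p$.*

### 1.3 Notation, assumptions and organization

**Notation.** The Hamiltonian vector field of $H(x,p)$ is $X_H=(\nabla_pH,-\nabla_xH)$. The mean over an interval $I$ is $\langle\cdot\rangle_I$. The construction has a small parameter $\delta$, which is eventually fixed as an absolute constant. In estimates on the construction, constants written as $C$ or $O(\cdot)$ are uniform in $\delta\in(0,1]$. Those in $\asymp$ and $\gtrsim$ may depend on $\delta$.

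**Assumptions.** Let $\mathcal F_d(L,M,R)$ consist of the functions on $\mathbb R^d$ with $L$-Lipschitz gradient, $M$-Lipschitz Hessian and $f(0)-\inf f\le R$. Let $\mathcal F_d$ be the union of these classes.

A *braked trajectory* solves (1) for some locally integrable $\beta:[0,\infty)\to[0,\infty)$, except at a locally finite set of times $t_i$. At those times the position is continuous and $\dot x(t_i^+)=\theta_i\dot x(t_i^-)$ with $\theta_i\in[0,1]$. The data $\beta,t_i,\theta_i$ may depend on $f$ in any way. The best gradient norm and the total braking are
$$G(T)=\min\{\|\nabla f(x)\|:x\in\operatorname{conv}x([0,T])\},\qquad B(T)=\int_0^T\beta+\sum_{t_i\le T}(1-\theta_i).$$

**Organization.** Section 2 constructs the hard instance. Sections 3 and 4 treat continuous and discrete time, and Section 5 discusses the scope of the results. The key lemma is proved in Section 6.

## 2 The hard instance

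### 2.1 Construction

Write $x=(y,z)$, $s=y+z$ and $n=z-y$. Fix three smooth functions on $\mathbb R$.

- $A$ is even, vanishes on $[0,1]$, has $A'>0$ on $(1,4)$, satisfies $A(r)=r-1$ on $[2,3]$, and equals $6$ on $[4,\infty)$. Put $A_\pm(r)=A(r)\mathbf 1_{\{\pm r>0\}}$.
- $b$ is even, equals $1$ on $[0,\frac12]$, has $b'<0$ on $(\frac12,1)$, and vanishes on $[1,\infty)$.
- $\sigma$ is nondecreasing, is the identity on $(-\infty,5]$, and is constant on $[6,\infty)$.

For a width $w\in(0,1/32)$, define
$$W=A(y)+A(z)-D_1-D_2,\qquad D_1=A_+(z)\,b(y/w),\quad D_2=A_-(y)\,b(z/w).$$
This is a square bowl with two narrow grooves, along the negative $y$-axis and the positive $z$-axis.

Let $Q_0=[-5,5]^2$ and $\Gamma(y,z)=(z,y+10)$. The *cells* $Q_j=\Gamma^jQ_0$, $j\in\mathbb Z$, form a staircase. Put $P=\sigma\circ W\circ\Gamma^{-j}$ on $Q_j$, and $P=\sigma(6)$ elsewhere.

The function $P$ is smooth. Indeed, it equals $\sigma(6-6b(y/w))$ on both sides of the top edge of $Q_0$, the left edge is a copy of the top edge, and $P$ is constant near the other two edges. The set $\{P<5\}$ meets $\partial Q_0$ only in the *doors* $\{-5\}\times(-w,w)$ and $(-w,w)\times\{5\}$. Their images under $\Gamma^j$ are the doors of $Q_j$.

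Next we tilt the staircase. Choose a smooth $\gamma$ such that $\gamma(s+10)=10-\gamma(s)$, $\gamma(s)=|s|$ for $\frac12\le|s|\le\frac{19}2$, and $0\le\gamma\le\frac12$ on $[-\frac12,\frac12]$. Choose a smooth even $\psi$ with $\psi(m)=m^2/2$ for $|m|\le20$ that is constant for $|m|\ge30$. With $m=n-\gamma(s)$, set
$$V=P-\sigma(6)+\delta\big(\psi(m)-\psi(30)\big),\qquad F=V-\delta ws. \tag{3}$$

Since $s\circ\Gamma=s+10$ and $m\circ\Gamma=-m$, the function $V$ is $\Gamma$-invariant. It vanishes for $|n|\ge40$. Hence all derivatives of $F$ of positive order are bounded. On any three consecutive cells, $F=P+\text{const}+O(\delta)$ in every $C^\ell$ norm.

**Lemma 4.** *We have $\nabla P\ne0$ wherever $0<P<5$. For every $\delta>0$, $g_0:=\inf\|\nabla F\|$ is positive.*

*Proof.* Write
$$W=A_+(y)+A_-(y)\big(1-b(z/w)\big)+A_-(z)+A_+(z)\big(1-b(y/w)\big).$$
Each summand has nonnegative derivatives under $y\partial_y$ and $z\partial_z$, and one of these is positive if the summand lies in $(0,6)$. This proves the first claim. It also gives
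$$y\,\partial_yP\ge0,\qquad z\,\partial_zP\ge0\qquad\text{on }Q_0. \tag{4}$$

By periodicity, and because $F$ is affine for $|n|\ge40$, it remains to show that $\nabla F$ never vanishes. Put $g=\psi(m)-ws$, so that $\nabla F=\nabla P+\delta\nabla g$. The vector
$$\nabla g=\psi'(m)\nabla n-(\psi'(m)\gamma'(s)+w)\nabla s$$
is never zero. We may therefore assume $x\in Q_0$ and $\nabla P(x)\ne0$. Then $|s|\le9$, $\max(|y|,|z|)>1$ and $|m|\le20$. We use (4) in three cases.

- If $s\le-\frac12$, then $\nabla g=(-w,4z-w)$. One of $y,z$ is negative, and the corresponding partial derivative of $F$ is negative.
- If $s\ge\frac12$, then $\nabla g=(4y-w,-w)$. Thus $\partial_yF<0$ for $y\le0$, and $\partial_yF>0$ for $y\ge w/2$. The range $0<y<w/2$ does not occur, since $P$ vanishes near such a point.
- If $|s|<\frac12$, then $y$ and $z$ have opposite signs and $|n|>\frac32$. Hence $(\partial_z-\partial_y)g=2m$ has the sign of $n$, while $n(\partial_z-\partial_y)P\ge0$. ∎

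### 2.2 The cost of crossing a cell

Define the *local energy* $K(x,p)=\frac12\|p\|^2+P(x)$. We consider absolutely continuous paths $\xi(\tau)=(x,p)$ that satisfy, almost everywhere,
$$\xi'=u(\tau)X_{H_\tau}(\xi)-\beta(\tau)\,(0,p)+r(\tau),\qquad u,\beta\ge0, \tag{5}$$
where $\tau\mapsto H_\tau$ is piecewise constant. A jump $p\mapsto\theta p$ is represented by inserting a segment with $u=0$ and $r=0$. On that segment, $\int\beta\|p\|^2$ equals the decrease of $\frac12\|p\|^2$.

The following lemma is the core of the paper. Its proof is deferred to Section 6.

**Lemma 5.** *There exist $e\in(1,2)$, $\kappa\in(0,2-e)$, $w\in(0,1/32)$, $\ell\ge7$ and $\eta_0,c_0>0$ with the following property. Call a smooth $H$ on $Q_j\times\{\|p\|\le4\}$ admissible if it is even in $p$ and, up to an additive constant, $\|H-K\|_{C^\ell}\le\eta_0$.*

*Suppose that a path (5) with admissible $H_\tau$ stays over $Q_j$, joins its two doors, and satisfies $|K-2e|\le\kappa$ throughout. Then*
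$$\int\beta\|p\|^2+\int\|r\|+\operatorname{Var}(H_\tau)\ge c_0,$$
*where $\operatorname{Var}(H_\tau)$ is the sum of the $C^\ell$ norms of the jumps of $H_\tau$.*

We fix these constants. None of them depends on $\delta$, whereas the descent per cell is $O(\delta)$. The next lemma turns this comparison into a bound on the speed. Call a time interval *local* if, throughout it, $K\le2e+\kappa/2$ and $x$ stays in three fixed consecutive cells.

**Lemma 6.** *Let $\xi$ be a continuous path starting at $(0,0)$. Suppose that every local interval $[\tau_1,\tau_2]$ satisfies:*

*(a) $K(\xi(\tau_2))\le K(\xi(\tau_1))+\kappa/2$;*

*(b) if $K\ge2e$ on the interval and $x$ crosses a cell from door to door during it, then $K(\xi(\tau_2))<K(\xi(\tau_1))$.*

*Then $K<2e+\kappa/2<4$ along the whole path.*

*Proof.* Otherwise, let $\tau_2$ be the first time at which $K=2e+\kappa/2$. Until then $P<5$, so $x$ remains in the cells and changes cell only through doors.

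Let $x(\tau_2)\in Q_j$, and let $[\tau_1,\tau_2]$ be the maximal interval ending at $\tau_2$ on which $x\in Q_{j-1}\cup Q_j\cup Q_{j+1}$. Applying (a) to its subintervals shows that $K\ge2e$ on it. Since $K(0,0)=0$, the time $\tau_1$ is not the initial time. Thus $x(\tau_1)$ lies in an outer door, and the path crosses $Q_{j-1}$ or $Q_{j+1}$. Now (b) contradicts the choice of $\tau_2$. ∎

## 3 Continuous-time lower bounds

**Theorem 7.** *There is an absolute constant $c>0$ such that the following holds. For $L,M,R>0$ and $0<\varepsilon\le c\min\{(MR^2)^{1/3},L^2/M\}$, there is a smooth $f\in\mathcal F_2(L,M,R)$ on which every braked trajectory with $G(T)\le\varepsilon$ satisfies*
$$T\ge cRM^{1/4}\varepsilon^{-7/4}\qquad\text{and}\qquad B(T)\ge cRM^{1/2}\varepsilon^{-3/2}.$$

**Theorem 8.** *For a nonincreasing $\varepsilon:[1,\infty)\to(0,\infty)$, the following are equivalent.*

*(i) $\int_1^\infty\varepsilon(T)^{7/4}dT<\infty$.*

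*(ii) There is a smooth $f\in\mathcal F_2$ on which every braked trajectory satisfies $G(T)\ge\varepsilon(T)$ for all $T\ge1$.*

*Moreover, for every $d$ and $f\in\mathcal F_d$, the feedback $\beta=\|\dot x\|^{1/3}$ gives $\int_1^\infty G(T)^{7/4}dT<\infty$.*

**Remark 1.** The first bound of Theorem 7 matches the rate $M^{1/7}R^{4/7}T^{-4/7}$ of [1, 2] in all parameters. The second is also sharp, because the schedule of [1] has $B(T)=O(T^{6/7})$. By Theorem 8, the rate $T^{-4/7}(\log2T)^{-a}$ is a lower bound on a single function exactly when $a>4/7$.

**Remark 2.** Adding unused coordinates extends both theorems to every $d\ge2$. They fail for $d=1$. There, with $\beta=0$, the derivative $f'$ has constant sign along the trajectory if $G(T)>0$. Hence $|x(T)|\ge G(T)T^2/2$, and so $G(T)\le\sqrt{2R}/T$.

*Proof of Theorems 7 and 8.*

**Step 1: A staircase of varying scale.** Let $\lambda:\mathbb R\to(0,1]$ be smooth and nonincreasing, with
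$$\int_0^\infty\lambda=\infty,\qquad|\lambda^{(i)}|\le\eta\lambda\quad(1\le i\le\ell+1). \tag{6}$$
Here $\eta\le\delta$ is a small constant chosen after $\delta$. In the coordinates $(s,n)$, define a diffeomorphism $\Xi$ of the plane and a function $f_\lambda$ by
$$\Xi(s,n)=\Big(\int_0^s\lambda,\ \lambda(s)n\Big),\qquad f_\lambda(\Xi(x))=\lambda(s)^3V(x)-\delta w\int_0^s\lambda^3.$$
For $\lambda\equiv1$ this gives $f_\lambda=F$.

Fix $s_0$ and let $\lambda_0=\lambda(s_0)$. On $\{|s-s_0|\le20,\ |n|\le41\}$, condition (6) gives, in $C^\ell$,
$$\lambda_0^{-1}D\Xi=\mathrm{Id}+O(\eta),\qquad\lambda_0^{-3}f_\lambda\circ\Xi=F+\text{const}+O(\eta). \tag{7}$$
For $|n|\ge40$, the function $f_\lambda$ depends only on the first coordinate of $\Xi$, with derivative $-\delta w\lambda^2$. If $\eta$ is small compared with $g_0$, we therefore have at every point $\Xi(x)$
$$\|\nabla f_\lambda\|\ge\tfrac12g_0\lambda(s)^2,\qquad\|\nabla^2f_\lambda\|\le C,\qquad\|\nabla^3f_\lambda\|\le C. \tag{8}$$

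**Step 2: The speed limit.** Write a braked trajectory of $f_\lambda$ as $\Xi(x(t))$. Let $\pi=D\Xi^\top\frac d{dt}\Xi(x)$ be its canonical momentum. We apply Lemma 6 to $\hat\xi=(x,\lambda(s)^{-5/2}\pi)$, with the jumps filled in.

Consider a local interval. Let $\lambda_0$ be the value of $\lambda$ at the center of the middle cell, and put $p=\lambda_0^{-5/2}\pi$. Then $(x,p)$ solves (5) with $r=0$, with $u=\lambda_0^{1/2}$ outside the jumps, and with the Hamiltonian
$$\tilde H=\tfrac12\|\lambda_0D\Xi^{-\top}p\|^2+\lambda_0^{-3}f_\lambda(\Xi(x)).$$
By (7), $\tilde H=K+\text{const}+O(\delta)$ in $C^\ell$, and $K(\hat\xi)=K(x,p)+O(\delta)$. Moreover, $\tilde H$ decreases at rate at least $\frac12\beta\|p\|^2$. Hence
$$K(\hat\xi(\tau_2))-K(\hat\xi(\tau_1))\le C\delta-\tfrac12\int\beta\|p\|^2.$$

For small $\delta$ this gives (a). In the situation of (b), $\tilde H$ is admissible and $|K(x,p)-2e|\le\kappa$. By Lemma 5 the integral is then at least $c_0$, so (b) holds once $C\delta<c_0/2$. Consequently, for every control and at all times,
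$$K(\hat\xi)<4,\qquad|\dot s|\le C\lambda(s)^{1/2}. \tag{9}$$

**Step 3: Proof of Theorem 7.** Fix a smooth nondecreasing $\chi_0$ that is the identity on $(-\infty,0]$ and constant on $[1,\infty)$. Put
$$F_N=V-\delta w\big(N+\chi_0(s-N)\big).$$
Then $F_N=F$ on the half-plane $\{s\le N\}$, and $F_N(0)-\inf F_N\le N$ for large $N$. The Hessian of $F_N$ has a Lipschitz constant $C_3$ independent of $N$.

Suppose that a braked trajectory of $F_N$ has $G(T)<g_0$. Since the half-plane is convex, the trajectory reaches $s=N$ before time $T$. Up to that moment (9) applies with $\lambda\equiv1$, so $T\gtrsim N$. By that moment the energy $\frac12\|\dot x\|^2+F$ has fallen by at least $\delta wN-C$. Since $\|\dot x\|^2<8$, it has fallen by at most $8B(T)$. Thus $B(T)\gtrsim N$.

Now set $f(x)=\mathcal EF_N(x/\varrho)$, where
$$\mathcal E=M\varrho^3/C_3,\qquad g_0\mathcal E/\varrho=2\varepsilon,\qquad N=R/\mathcal E.$$
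Braked trajectories of $f$ correspond to those of $F_N$, with time multiplied by $t_*=\varrho/\sqrt{\mathcal E}$ and with the same total braking. We have
$$N\asymp RM^{1/2}\varepsilon^{-3/2},\qquad t_*\asymp(M\varepsilon)^{-1/4},\qquad\|\nabla^2f\|\lesssim\sqrt{M\varepsilon}. \tag{10}$$
The assumption on $\varepsilon$ makes $N$ large and gives $f\in\mathcal F_2(L,M,R)$. Both bounds follow.

**Step 4: Proof that (i) implies (ii).** We first replace $\varepsilon$ by a regular function that dominates it up to a constant. For $t\ge0$ let
$$\Sigma(t)=\sum_{k\ge0}\varepsilon(2^k)^{7/4}(1+2^{-k}t)^{-2}.$$
By (i) and Cauchy condensation, $\int_0^\infty\Sigma=\sum_k2^k\varepsilon(2^k)^{7/4}$ is finite. For $t,a\ge1$, termwise estimates give
$$\Sigma(t)\ge\tfrac19\varepsilon(t)^{7/4},\qquad\Sigma(at)\ge a^{-2}\Sigma(t),\qquad|\Sigma^{(i)}(t)|\le(i+1)!\,t^{-i}\Sigma(t). \tag{11}$$

Let $\chi_1$ be smooth and nondecreasing, equal to $1$ on $(-\infty,0]$ and to the identity on $[2,\infty)$. For large $t_0$, define
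$$\mu(t)=\Sigma\big(t_0\chi_1(t/t_0)\big)^{1/7},\qquad S(t)=\int_0^t\mu,\qquad\lambda(S(t))=\mu(t)^2.$$
Put $\bar t=\max(t,t_0)$. By (11), $|\mu^{(i)}|\le C_i\mu\bar t^{-i}$, and $\mu$ is at least a constant multiple of $\bar t^{-2/7}$, uniformly in $t_0$. Since $d/ds=\mu^{-1}d/dt$, we obtain
$$|\lambda^{(i)}|\le C_i'\lambda\,(\mu\bar t)^{-i}.$$
Here $\mu\bar t\to\infty$ uniformly as $t_0\to\infty$. Also $\int_0^\infty\lambda\,ds=\int_0^\infty\mu^3dt=\infty$. Thus $\lambda\le1$ and (6) hold for large $t_0$.

Moreover $\int_0^\infty\lambda^3ds=\int_0^\infty\mu^7dt<\infty$, so $f_\lambda$ is bounded below. By (8) it belongs to $\mathcal F_2$.

By (9), every braked trajectory satisfies $s\le S(CT)$ up to time $T$. The image of this region under $\Xi$ is a half-plane. Hence (8) and (11) give
$$G(T)\ge\tfrac12g_0\,\mu(CT)^4\ge c'\varepsilon(T)\qquad(T\ge1),$$
where $c'>0$ is independent of $T$ and of the control. Replacing $f_\lambda$ by $a^2f_\lambda(\cdot/a)$ multiplies $G$ by $a$ and leaves time unchanged. Taking $a=1/c'$ proves (ii).

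**Step 5: The feedback bound.** Let $x$ solve (1), and let $I\subset[0,T]$ be an interval. Take the tent-shaped density $\phi$ on $I$. Integration by parts gives $\int\phi\nabla f(x)=\int(\phi'-\beta\phi)\dot x$. Proposition 1 then yields
$$G(T)\le C\Big(|I|^{-1}\langle\|\dot x\|\rangle_I+\langle\beta\|\dot x\|\rangle_I+M|I|^2\langle\|\dot x\|\rangle_I^2\Big). \tag{12}$$

For $\beta=\|\dot x\|^{1/3}$, the equation has a locally Lipschitz right-hand side. The energy identity gives a global solution with $\int_0^\infty\|\dot x\|^{7/3}\le R$. Define $\bar v=\bar v(T)$ by
$$\bar v^{7/3}=\langle\|\dot x\|^{7/3}\rangle_{[T/2,T]}+(T/2)^{-7}.$$
Then $\bar v^{-1/3}\le T/2$. Divide $[T/2,T]$ into equal intervals of length between $\frac12\bar v^{-1/3}$ and $\bar v^{-1/3}$. On one of them, $\langle\|\dot x\|^{7/3}\rangle_I\le\bar v^{7/3}$.

Hölder's inequality and (12) give $G(T)\le C(1+M)\bar v^{4/3}$. By Fubini's theorem, $\int_1^\infty\bar v^{7/3}dT\le2R\log2+C$. Hence $G^{7/4}$ is integrable. This also shows that (ii) implies (i). ∎

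**Remark 3.** The schedule $\beta=\alpha t^{-1/7}$ does not attain the integral bound. Let $g(t)$ be smooth, positive and nonincreasing, constant near $0$, and equal to $(t\log t)^{-4/7}$ for large $t$. Solve $\ddot x+\beta\dot x=g$ on the line from rest. Then $\dot x>0$ for $t>0$, and $\dot x\sim g/\beta$ by l'Hôpital's rule.

Define $f'(x(t))=-g(t)$, and extend $f'$ as a constant to the left. The derivatives $f''=-\dot g/\dot x$ and $f'''=-\ddot g/\dot x^2+\dot g\ddot x/\dot x^3$ are bounded, and $\int g\dot x<\infty$. So $f\in\mathcal F_1$, but $G=g$ and $\int^\infty G^{7/4}=\infty$.

**Corollary 9.** *Fix $d\ge2$, $L,M,R,\alpha>0$ and $q\in[0,1)$. For (1) with $\beta=\alpha t^{-q}$,*
$$\sup_{f\in\mathcal F_d(L,M,R)}G(T)=\Theta\big(T^{-\min\{(1+q)/2,\ 2(1-q)/3\}}\big)\qquad(T\to\infty).$$

*Proof.* Since $B(T)=\Theta(T^{1-q})$, the second bound of Theorem 7 gives the lower bound of order $T^{-2(1-q)/3}$.

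For the other lower bound, take $f=-\varepsilon\chi_0(y-R/(2\varepsilon))$ with $\varepsilon^2=R\beta(T)/(2T)$. It lies in the class for large $T$. On its linear part, $\dot y\le\varepsilon/\beta(T)$ up to time $T$. The trajectory therefore stays in that part, and $G(T)=\varepsilon$.

For the upper bound, the energy identity gives $\langle\|\dot x\|^2\rangle_{[T/2,T]}=O(\bar v^2)$ with $\bar v=T^{-(1-q)/2}$. Apply (12) on a suitable subinterval of length of order $\bar v^{-1/3}$, as in Step 5. This yields $G(T)=O(\bar v^{4/3}+T^{-q}\bar v)$. ∎

## 4 Discrete-time lower bounds

### 4.1 Discretizations with velocity control

The first family is the scheme of [1], with its parameters left free:
$$(2-\hat r_t+a_t)v_t=\hat r_{t-1}\frac{2+a_t}{2+a_{t-1}}v_{t-1}-h_t^2\nabla f(x_{t-1}),\qquad x_t=x_{t-1}+v_t. \tag{VC}$$
Here $x_0=v_0=0$, $\hat r_t\in[0,1]$ and $a_t\ge0$. We assume that the *effective steps* $k_t=h_t\sqrt{2/(2+a_t)}$ satisfy
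$$0<k_1\le k_2\le\dots\le\bar h. \tag{13}$$

The second family is Nesterov's method with arbitrary $\theta_t\in[0,1]$ and $x_{-1}=x_0=0$:
$$x_{t+1}=\tilde x_t-\bar h^2\nabla f(\tilde x_t),\qquad\tilde x_t=x_t+\theta_t(x_t-x_{t-1}). \tag{N}$$

The scheme (VC) has an exact mechanical description.

**Lemma 10.** *In (VC), put $l_t=\hat r_t/(2+a_t)$ and, for $t\ge1$,*
$$\hat x_t=x_t-l_tv_t,\qquad p_t=\frac{2(1-l_t)v_t}{k_t},\qquad\theta_t=\frac{l_t}{1-l_t}\cdot\frac{k_t}{k_{t+1}}\in[0,1].$$
*Let $\hat x_0=p_0=0$ and $\theta_0=1$. Then $(\hat x_{t+1},p_{t+1})$ is the Verlet step (2) for $f$, of size $k_{t+1}$, applied to $(\hat x_t,\theta_tp_t)$.*

*Proof.* Multiplying (VC) at index $t+1$ by $2/(2+a_{t+1})$ gives
$$2(1-l_{t+1})v_{t+1}=2l_tv_t-k_{t+1}^2\nabla f(x_t).$$
This says that $p_{t+1}=\theta_tp_t-k_{t+1}\nabla f(x_t)$. The definitions also give $x_t=\hat x_t+\frac12k_{t+1}\theta_tp_t$ and $\hat x_{t+1}=x_t+\frac12k_{t+1}p_{t+1}$. ∎

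### 4.2 The lower bound

**Theorem 11.** *There is an absolute constant $c>0$ with the following property. Fix $L,M,R,\bar h>0$, let $\varepsilon$ be sufficiently small, and let $f$ be the planar function constructed for Theorem 7. Run (N), or (VC) subject to (13), for $T$ iterations, with parameters that may depend on $f$. If the convex hull of the iterates and gradient evaluation points contains an $\varepsilon$-stationary point, then*
$$T\ge\frac{cRM^{1/4}}{\bar h}\,\varepsilon^{-7/4}\qquad\text{and}\qquad\sum_{t<T}(1-\theta_t)+T\bar h^2\sqrt{M\varepsilon}\ \ge\ cRM^{1/2}\varepsilon^{-3/2}.$$

**Remark 4.** For $\bar h$ of order $L^{-1/2}$, the first bound is $\Omega(RL^{1/2}M^{1/4}\varepsilon^{-7/4})$. Within (VC) it is attained by Algorithm 1 of [1] with $\alpha=(M^2R/L^3)^{1/7}$. Within (N) it is attained by the restarted method of [3]. By the second bound, a run of $o(\varepsilon^{-2})$ iterations must discard as much momentum, measured by $\sum(1-\theta_t)$, as $\Omega(\varepsilon^{-3/2})$ full restarts.

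**Remark 5.** Algorithm 1 of [1] satisfies (13), because $h_t$ is constant and $a_t$ decreases for $t\ge1$. For fixed input parameters and small $\varepsilon$, so does the final history of Algorithm 2 of [1] on our function. That algorithm raises its estimate of $L$ only while the estimate is below the true constant, which is $\lesssim\sqrt{M\varepsilon}$ by (10). After such an increase the step still equals its prescribed maximum, so $h_t$ never decreases.

*Proof of Theorem 11.*

**Step 1: Reduction to a speed limit.** After the rescaling of Section 3, the objective is $F_N$ and the step bound is $h=\bar h/t_*\asymp\bar h(M\varepsilon)^{1/4}$. We must prove
$$Th\gtrsim N,\qquad\sum_{t<T}(1-\theta_t)+Th^2\gtrsim N. \tag{14}$$
Both are immediate if $Th^2>N$, so assume $Th^2\le N$. Then $Th^9\le Nh^7\to0$ as $\varepsilon\to0$.

Fix the realized parameter sequences, and run the same recursion on $F$. Let $H=\frac12\|p\|^2+F$. The state is $(\hat x_t,p_t)$ for (VC). For (N) it is $(x_t,p_t)$ with $p_t=(x_t-x_{t-1})/h$. We claim that $K<4$ at every state.

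Assume the claim. Then $\|x_t-x_{t-1}\|\le h\|p_t\|\le3h$, and iteration $t$ lowers $H$ by at most $8(1-\theta_t)+Ch^2$. If $s(x_t)\le N-1$ for all $t\le T$, the runs on $F$ and $F_N$ coincide, and their hull lies in $\{s\le N\}$. This contradicts the hypothesis. So some $x_t$ has $s>N-1$, and by then $H$ has fallen by at least $\delta wN-C$. These two facts give (14).

To prove the claim, join consecutive states by three pieces:

1. the braking segment from $p_t$ to $\theta_tp_t$;
2. an exact Hamiltonian flow for the duration of one step;
3. a straight segment to the next state.

This is a path of the form (5), with $r$ supported on the straight segments. Stop it if $K$ reaches $2e+\kappa/2$. It suffices to verify the hypotheses of Lemma 6. On a local interval, write $\mathcal B=\int\beta\|p\|^2$.

**Step 2: The scheme (VC).** Use the Hamiltonian $H_{k_{t+1}}$ of Proposition 3 during iteration $t$. By Lemma 10, $\int\|r\|=O(Th^9)=o(1)$. By (13), $\operatorname{Var}(H_\tau)=O(h^2)=o(1)$.

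Each $H_k-H$ is even in $p$ and is $O(h^2)$ in $C^\ell$. Hence $H_k$ is admissible, and $\langle p,\nabla_pH_k\rangle\ge\frac12\|p\|^2$. On a local interval we therefore have
$$K(\xi(\tau_2))-K(\xi(\tau_1))\le C\delta-\tfrac12\mathcal B+o(1).$$
This gives (a). In the situation of (b), Lemma 5 gives $\mathcal B\ge c_0-o(1)$. So (b) holds for small $\delta$ and $\varepsilon$.

**Step 3: The scheme (N).** Use $H$ itself as the Hamiltonian. Each straight segment then has length $O(h^2)$. Put $g_t=\nabla F(x_t)$. From the braked momentum $p=\theta_tp_t$, the step is
$$p_{t+1}=p-hg_t-h^2\nabla^2F(x_t)p+O(h^3),\qquad x_{t+1}=x_t+hp-h^2g_t+O(h^3).$$

Define $\hat H=H+\frac h2\langle p,\nabla F\rangle$. By Taylor expansion, the terms in $\langle p,\nabla^2Fp\rangle$ cancel, and the step changes $\hat H$ by $-h^2\|g_t\|^2+O(h^3)$. The preceding braking removes the kinetic energy $\mathcal B_t=\frac12(1-\theta_t^2)\|p_t\|^2$. It changes $\hat H$ by
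$$-\mathcal B_t-\tfrac h2(1-\theta_t)\langle p_t,g_t\rangle\le-\tfrac12\mathcal B_t+\tfrac14h^2\|g_t\|^2.$$

Let $\mathcal I$ index the complete iterations in the local interval, and put $\mathcal D=\mathcal B+h^2\sum_{t\in\mathcal I}\|g_t\|^2$. Since $\|g_t\|\ge g_0$, the $O(h^3)$ terms are absorbed for small $h$. In the at most two incomplete iterations, braking lowers $H$ by the kinetic energy removed, and the other pieces change $H$ by $O(h^2)$. Hence
$$K(\xi(\tau_2))-K(\xi(\tau_1))\le C\delta+Ch-\tfrac12\mathcal D. \tag{15}$$
This gives (a).

In the situation of (b), we have $2\le K\le4$. By the first claim of Lemma 4 and compactness, $\|p_t\|^2+\|g_t\|\ge c_1$ for $t\in\mathcal I$, where $c_1>0$ is independent of small $\delta$. Measure $x$ from the center of the middle cell. Then
$$\begin{aligned}\langle x_{t+1},p_{t+1}\rangle-\langle x_t,p_t\rangle&\ge h\|p_t\|^2-C\big((1-\theta_t)\|p_t\|+h\|g_t\|+h^2\big)\\&\ge\tfrac12c_1h-C'\big(\mathcal B_t+h^2\|g_t\|^2\big)^{1/2}.\end{aligned}$$

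Summation and the Cauchy–Schwarz inequality give $|\mathcal I|h\le C+C\sqrt{|\mathcal I|\mathcal D}$. Therefore $|\mathcal I|h^2\le C(h+\mathcal D)$. Lemma 5 now yields
$$c_0\le\mathcal B+C(|\mathcal I|+2)h^2\le C(h+\mathcal D).$$
For small $h$, this bounds $\mathcal D$ below independently of $\delta$. So (15) gives (b) for small $\delta$.

Sections 3 and 4 impose finitely many absolute upper bounds on $\delta$. We fix $\delta$ below all of them. ∎

## 5 Discussion

**Other ways of modifying the momentum.** The proof uses that the control only rescales the velocity. It does not cover matrix-valued friction, or restarts that move the iterate to another point. Determining the best planar rates for such methods would show how much is gained by steering in addition to braking.

**Other discretizations.** In both (VC) and (N), reducing the momentum is compatible with the decrease of a modified energy. We have not proved Theorem 11 for arbitrary oscillating step sizes, or for the classical heavy-ball recursion with arbitrary momenta. In those cases a controller might accumulate discretization errors to gain energy.

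**A fixed function in discrete time.** Theorem 8 is a continuous-time statement. Our treatment of (VC) controls the discretization error only over a finite horizon, so a discrete integral test requires a further argument.

**Constants.** Our constants pass through the KAM theorem and are not explicit. They leave room for large constant-factor differences between velocity-control rules, such as those seen in the experiments of [1].

## 6 Proof of Lemma 5

By $\Gamma$-invariance we may work in $Q_0$. Without grooves, the two coordinates would oscillate independently. A particle at the left door has most of its energy in the first oscillator, and a particle at the top door has most of it in the second. We construct a Lipschitz first integral that separates these two situations.

### 6.1 The bowl without grooves

For $\nu\in[0,1]$, define
$$E_1^\nu=\tfrac12p_y^2+A(y)-\nu D_1,\qquad E_2^\nu=\tfrac12p_z^2+A(z)-\nu D_2,\qquad K^\nu=E_1^\nu+E_2^\nu,$$
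and let $U^\nu(a)=\{|E_1^\nu-e|<a,\ |E_2^\nu-e|<a\}$. Over $Q_0$, we have $K^1=K$ wherever either is below $5$.

For $E\in(1,2)$, the oscillator $\frac12p_y^2+A(y)$ has period
$$\Pi(E)=4\int_0^2\frac{dy}{\sqrt{2(E-A(y))}}+4\sqrt{2(E-1)}.$$
The right-hand side is analytic on $(1,\infty)$ and tends to infinity, so it is not constant on $(1,2)$. Choose $e$ and $\kappa$ such that $[e-7\kappa,e+7\kappa]\subset(1,2)$ and $\Pi'\ne0$ on this interval. The sets $U^\nu(6\kappa)$ then lie in $\{|y|,|z|,\|p\|<3\}$.

On $U^0(6\kappa)$ there are smooth action–angle variables with $dI_i/dE_i^0=\Pi(E_i^0)/2\pi$. Thus $K^0$ is analytic in the actions, and the frequencies $\omega_i=2\pi/\Pi(E_i^0)$ are nondegenerate. In the coordinates $(\varphi,\omega)$, each $U^0(a)$ with $a\le6\kappa$ has the form $\mathbb T^2\times\Omega(a)$, where $\Omega(a)$ is a square. None of this depends on $w$.

### 6.2 Removing the grooves

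The grooves are not a small perturbation of the potential. However, the orbits under consideration cross them in time $O(w)$. We exploit this with the homotopy method of Moser [19].

**Lemma 12.** *For small $w$ there is a smooth symplectic embedding $\Psi$ of a neighborhood of $\overline{U^0(5\kappa)}$ into $U^1(6\kappa)$ such that, on $U^0(5\kappa)$ and for every $\ell$,*
$$\|K^1\circ\Psi-K^0\|_{C^\ell}\le C_\ell w,\qquad|E_i^1\circ\Psi-E_i^0|\le Cw.$$
*The constants do not depend on $w$. The set $\Psi(U^0(5\kappa))$ contains $U^1(4\kappa)$, and $\Psi$ is the identity where $|y|,|z|>1/8$.*

*Proof.* Consider an orbit of $K^\nu$ through a point of $U^\nu(6\kappa)$ in the slab $|y|\le1/8$. In this slab $A(y)=D_2=0$, and $E_2:=E_2^\nu$ depends only on $(z,p_z)$. As long as both partial energies lie in $(1,2)$, we have $|p_y|>\sqrt2$ and $|p_z|<2$.

We may therefore use $y$ as time. With $E$ the value of $K^\nu$, the equations become
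$$\frac{dz}{dy}=\frac{p_z}{p_y},\qquad\frac{dp_z}{dy}=-\frac{A'(z)-\nu A_+'(z)b(y/w)}{p_y},\qquad p_y=\pm\sqrt{2(E-E_2+\nu D_1)}. \tag{16}$$
The derivative $dE_2/dy$ is bounded and vanishes for $|y|\ge w$. So the partial energies change by $O(w)$, and (16) is valid across the whole slab. All derivatives of its right-hand sides with respect to $(z,p_z,E)$ are bounded uniformly in $w$ and $\nu$. The same is then true of its solutions.

On this part of $U^\nu(6\kappa)$, define
$$J_1^\nu=\int_0^y\frac{D_1}{p_y}\,dy',$$
where the integral is taken along the orbit through the given point. This function is smooth and satisfies $X_{K^\nu}J_1^\nu=D_1$. It has three further properties.

1. The integrand is supported in $|y'|\le w$. So $J_1^\nu$ and all its derivatives in $(z,p_z,E)$ are $O(w)$. By the chain rule, $\partial_zJ_1^\nu$ and $\partial_{p_z}J_1^\nu$ are $O(w)$ in the canonical variables too.
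2. For $|y|\ge1/32$, the function $J_1^\nu$ is transported from the planes $y=\pm1/32$ by the flow of $K^0$, which does not depend on $w$. There it is $O(w)$ in every $C^\ell$ norm.
3. Since $|dz/dy|<2$ and $D_1=0$ for $z\le1$, it vanishes for $z\le3/4$.

Define $J_2^\nu$ in the same way from $D_2$ in the slab $|z|\le1/8$. It vanishes for $y\ge-3/4$. Let $\chi$ be a fixed cutoff supported in $(-1/8,1/8)$ and equal to $1$ on $[-1/16,1/16]$. Put
$$S^\nu=-\chi(y)J_1^\nu-\chi(z)J_2^\nu.$$
The two terms have disjoint supports.

Let $\Psi_\nu$ be the flow of $X_{S^\nu}$, with $\nu$ as time and $\Psi_0=\mathrm{id}$. Using $X_{S^\nu}K^\nu=-X_{K^\nu}S^\nu$, $\chi(y)D_1=D_1$ and $\chi(z)D_2=D_2$, we find
$$\frac d{d\nu}(K^\nu\circ\Psi_\nu)=\big(\chi'(y)p_yJ_1^\nu+\chi'(z)p_zJ_2^\nu\big)\circ\Psi_\nu. \tag{17}$$

Thus $K^\nu$ changes at rate $O(w)$ along this flow. On the support of the first term of $S^\nu$, so does $E_2^\nu$, by property 1. The same holds for $E_1^\nu$ on the support of the second term. Hence both partial energies change by $O(w)$. The flow therefore exists for $\nu\in[0,1]$, forward from a neighborhood of $\overline{U^0(5\kappa)}$ and backward from $U^1(4\kappa)$. Set $\Psi=\Psi_1$.

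It remains to prove the $C^\ell$ bound. The first term in (17) is supported in $|y|\ge1/16$. By property 2, a flow line that meets this support stays in $|y|>1/32$ for all $\nu$, and $X_{S^\nu}$ is $O(w)$ in $C^\ell$ along it. So $\Psi_\nu$ has uniformly bounded derivatives along such lines. The second term is symmetric. The right-hand side of (17) is therefore $O(w)$ in $C^\ell$, and integration over $\nu$ completes the proof. ∎

### 6.3 A Lipschitz first integral

Put $\rho^0=\omega_1/\omega_2$. Since $\Pi$ is strictly monotone, there is $d_0>0$ such that $|\rho^0-1|\ge3d_0$ at all points of $U^0(3\kappa)$ with $|E_1^0-E_2^0|\ge\kappa/2$. The sign of $\rho^0-1$ changes with that of $E_1^0-E_2^0$.

For small $\gamma_0>0$, the numbers $c\in[1-d_0,1+d_0]$ with $|k_1c+k_2|\ge\gamma_0|k|^{-2}$ for all $k\in\mathbb Z^2\setminus\{0\}$ form a compact set of positive measure. Let $\mathcal C$ be the support of Lebesgue measure restricted to this set. It has positive measure and no isolated points. All $\omega\in\Omega(4\kappa)$ with ratio in $\mathcal C$ satisfy the condition of Proposition 2 with a common $\gamma_1$.

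We choose the remaining constants in the following order.

1. Choose $\eta_1$ small. The requirements on it below involve only $K^0$, $\kappa$ and $\mathcal C$.
2. Obtain $\ell$ and $\epsilon_1$ from Proposition 2, with $\Omega=\Omega(4\kappa)$ and $\Omega'=\Omega(5\kappa)$.
3. Choose $w$ so small that $\|K^1\circ\Psi-K^0\|_{C^\ell}\le\epsilon_1/2$ in action–angle variables, and $Cw<\kappa/8$ in Lemma 12.
4. With $\Psi$ now fixed, choose $\eta_0$ so small that $H\circ\Psi$ is within $\epsilon_1$ of $K^0$, up to a constant, for every admissible $H$.

Let $\Theta_H$ be the map that Proposition 2 assigns to $H\circ\Psi$. For small $\eta_1$, it is an embedding whose image contains $U^0(7\kappa/2)$. Define
$$\tilde\rho_H=\rho^0\circ\Theta_H^{-1},\qquad\rho_H=\tilde\rho_H\circ\Psi^{-1},\qquad\Phi_H=\frac{|\mathcal C\cap(-\infty,\rho_H]|}{|\mathcal C|}.$$
The function $\tilde\rho_H$ is $O(\eta_1)$-close to $\rho^0$ in $C^1$. The function $\rho_H$ is bounded in $C^2$ on $U^1(2\kappa)$, uniformly in $H$. Finally, let
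$$Z=\{|K^1-2e|\le\kappa,\ |E_1^1-E_2^1|\le\kappa\}.$$
On $Z$ we have $|E_i^1-e|\le\kappa$.

**Lemma 13.** *For admissible $H$ and $H'$, the following hold on $Z$, with a constant $C$ independent of $H$ and $H'$.*

*(a) $\Phi_H$ equals $0$ on one of the faces $E_1^1-E_2^1=\pm\kappa$ and $1$ on the other. Which face is which does not depend on $H$.*

*(b) Wherever $\rho_H\in\mathcal C$, we have $X_H\rho_H=0$ and $|\langle p,\nabla_p\rho_H\rangle|\le C\|p\|^2$.*

*(c) $|\Phi_H-\Phi_{H'}|\le C\|H-H'\|_{C^\ell}$.*

*Proof.* (a) On the preimages of the two faces under $\Psi$, we have $\pm(E_1^0-E_2^0)\ge\kappa/2$. So $\tilde\rho_H$ lies outside $[1-2d_0,1+2d_0]$ there, on opposite sides.

(b) A point with $\rho_H\in\mathcal C$ lies on an invariant torus $\Psi(\Theta_H(\mathbb T^2\times\{\omega\}))$ of $H$. The function $\rho_H$ is constant on this torus, which gives the first assertion.

For the second, we show that the torus is symmetric under $p\mapsto-p$. The unperturbed torus $\mathbb T^2\times\{\omega\}$ contains a point with $p=0$ and $y,z>2$. There $\partial p/\partial\varphi=-\operatorname{diag}(1/\omega_1,1/\omega_2)$ is invertible, and $\Psi$ is the identity nearby. For small $\eta_1$, the perturbed torus therefore also contains a point with $p=0$. Since $H$ is even in $p$, the orbit of this point is symmetric under $p\mapsto-p$. The orbit is dense in the torus, so the torus is symmetric too.

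Consequently $\rho_H(x,-p)=\rho_H(x,p)$ at the given point. If $\|p\|^2\le\kappa$, the segment joining these two points lies in $U^1(2\kappa)$, and Taylor's formula gives
$$0=\rho_H(x,-p)-\rho_H(x,p)=-2\langle p,\nabla_p\rho_H(x,p)\rangle+O(\|p\|^2).$$
If $\|p\|^2>\kappa$, the assertion follows from the bound on $\nabla\rho_H$.

(c) Put $\Delta=\|H-H'\|_{C^\ell}$. We first compare tori of equal frequency, by a variant of the usual uniqueness argument (cf. [20]).

In the coordinates given by $\Theta_H$, the vector field of $H\circ\Psi$ is $(\omega,0)+Y$. Here $Y$ is bounded in $C^6$ independently of $w$ and of small $\eta_1$. It vanishes on the hypersurfaces $\rho^0=c$ for $c\in\mathcal C$. Since $\mathcal C$ has no isolated points, $DY$ vanishes there as well.

Fix $\omega\in\Omega(3\kappa)$ with ratio in $\mathcal C$. In the same coordinates, the torus of $H'$ with frequency $\omega$ is
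$$\varphi\mapsto\big(\varphi+\mathsf a(\varphi),\ \omega+\mathsf b(\varphi)\big),\qquad\|\mathsf a\|_{C^4}+\|\mathsf b\|_{C^4}=O(\eta_1).$$
With $\partial=\omega\cdot\nabla_\varphi$, its invariance equations read
$$\partial\mathsf a=\mathsf b+\mathsf r_1,\qquad\partial\mathsf b=\mathsf r_2.$$

The remainder $\mathsf r=(\mathsf r_1,\mathsf r_2)$ has two parts. One is $Y$ evaluated on the torus, which by Taylor's formula is quadratic in $\mathsf b$ with $C^4$-bounded coefficients. The other is the difference of the two vector fields. The product inequality $\|\mathsf b_i\mathsf b_j\|_{C^4}\le C\|\mathsf b\|_{C^0}\|\mathsf b\|_{C^4}$ therefore gives
$$\|\mathsf r\|_{C^4}\le C_*\eta_1\|\mathsf b\|_{C^0}+C\Delta,$$
where $C_*$ is independent of $w$ and $\eta_1$.

Averaging the first invariance equation bounds the mean of $\mathsf b$ by $\|\mathsf r\|_{C^0}$. The second gives $|\hat{\mathsf b}(k)|\le\gamma_1^{-1}|k|^2|\hat{\mathsf r}_2(k)|$ for the other Fourier coefficients. Since $\sum_{k\ne0}|k|^{-4}<\infty$, Cauchy–Schwarz yields $\|\mathsf b\|_{C^0}\le C_{**}\|\mathsf r\|_{C^4}$, with $C_{**}$ depending only on $\gamma_1$. For small $\eta_1$ we conclude that $\|\mathsf b\|_{C^0}\le C\Delta$. Hence, on $U^0(2\kappa)$,
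$$\tilde\rho_{H'}=c\in\mathcal C\quad\Longrightarrow\quad|\tilde\rho_H-c|\le C\Delta. \tag{18}$$

Now let $\xi\in\Psi^{-1}(Z)$. By symmetry we may assume $\tilde\rho_H(\xi)\le\tilde\rho_{H'}(\xi)$. Consider the curve through $\xi$ on which $\varphi$ and $K^0$ are fixed and $E_1^0-E_2^0$ ranges over $[-2\kappa,2\kappa]$. It lies in $U^0(2\kappa)$. For small $\eta_1$, the functions $\tilde\rho_H$ and $\tilde\rho_{H'}$ are strictly monotone along it in the same direction, and their ranges contain $\mathcal C$.

Suppose that $c\in\mathcal C$ lies between $\tilde\rho_H(\xi)$ and $\tilde\rho_{H'}(\xi)$. Move along the curve in the decreasing direction until $\tilde\rho_{H'}=c$. Applying (18) there gives $\tilde\rho_H(\xi)\ge c-C\Delta$. So all such $c$ lie in an interval of length $C\Delta$, which proves (c). ∎

*Proof of Lemma 5.* Along the path, $E_1^1+E_2^1=K<4$. At the left door $E_1^1\ge6$, and at the top door $E_2^1\ge6$. So $E_1^1-E_2^1$ passes between values above $8$ and values below $-8$. The path therefore contains a subpath in $Z$ that joins the two faces.

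By Lemma 13(a), $\Phi_{H_\tau}(\xi(\tau))$ changes by $1$ along this subpath. While $H_\tau=H$ is constant, its derivative is almost everywhere
$$|\mathcal C|^{-1}\,\mathbf 1_{\mathcal C}(\rho_H)\,\Big(uX_H\rho_H-\beta\langle p,\nabla_p\rho_H\rangle+\langle\nabla\rho_H,r\rangle\Big).$$
By Lemma 13(b), this is at most $C(\beta\|p\|^2+\|r\|)$ in absolute value. By Lemma 13(c), the jumps of $H_\tau$ contribute at most $C\operatorname{Var}(H_\tau)$. Therefore
$$1\le C\Big(\int\beta\|p\|^2+\int\|r\|+\operatorname{Var}(H_\tau)\Big),$$
and the lemma holds with $c_0=1/C$. ∎
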